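# How many trials' subgroup tables determine all subgroup treatment effects?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trials usually publish treatment effects for subgroups defined by one or two covariates at a time. Even when several trials share a conditional effect, their tables differ, because each trial averages over the omitted covariates with its own case mix. We ask how many trials are needed to recover the effect in every cell of the full cross-classification, given a reference covariate distribution and a main-effects logistic model for trial participation. With one-way tables, the answer is a generic tensor rank. For a hierarchical effect model with $D$ parameters on $d$ binary covariates, it is generically $\lceil D/(d+1)\rceil$, with one exception. Our main result allows arbitrary tables that may vary between trials. As the numbers of covariate levels grow, Shearer's polynomial from the Lovász local lemma gives both the unidentified fraction of parameters and the threshold for exact identification. For example, two-way tables on four covariates with $k$ levels each require $\{1-\sqrt{2/3}+o(1)\}k^2$ trials, whereas counting equations suggests $k^2/6$. We also show that the transported average effect remains well conditioned as the trial populations become similar. We illustrate the results with the design of a meta-analysis of schizophrenia trials.

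*Keywords:* Aggregate data; identification; Lovász local lemma; multi-source data; subgroup analyses; tensor rank; transportability.

## 1 Introduction

A collection of trials can support causal conclusions about a specified target population (Dahabreh et al., 2023). Wang et al. (2024) use individual-level data to estimate subgroup effects in an *internal* target population, which underlies one of the sources, or in an *external* one. They assume that the conditional effect is the same in all sources. Nevertheless, their estimated effects by gender, age and baseline severity follow different patterns in three trial populations.

Under their assumption, any real difference of this kind carries information. An age table can change between populations only because the other effect modifiers are averaged with different weights. Each population thus supplies different projections of the same array of effects. Here, we ask how many populations are needed to reconstruct that array. The question matters when tables are published but individual outcomes are unavailable.

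Methods for aggregate data commonly rely on parametric outcome or effect models (Phillippo et al., 2020). The closest statistical work is that of Shi et al. (2026), who write reported subgroup effects as moment conditions for a parametric conditional effect. We study equations of the same kind and determine their rank, including when the effect is unrestricted.

The difficulty is that equations from different trials can be linearly dependent however much the populations differ. For one-way tables, we show that these dependencies are those studied in the theory of tensor rank (Strassen, 1983; Lickteig, 1985; Catalisano et al., 2011). For general tables, a lemma of Blomenhofer and Casarotti (2023) justifies counting equations when each trial supplies far fewer equations than the square root of the number of cells. Outside that range, it does not give the leading constant. A related problem arises in quantum satisfiability. There, Sattath et al. (2016) bounded the dimension of a solution space from below by the polynomial of Shearer (1985). He et al. (2019) proved the bound tight for generic constraint subspaces (see also Morampudi and Laumann, 2019). Their theorem does not cover subgroup tables, whose constraints are product vectors with factors shared by all tables from the same trial.

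In this paper, we prove that Shearer's bound is asymptotically attained despite this structure, for every pattern of reporting. Beyond the resulting threshold, we obtain exact identification for all sufficiently large numbers of levels. We also give an exact rank formula for hierarchical effect models and bound the sensitivity of transported effects to errors in the tables.

## 2 Recovering subgroup treatment effects from published tables

Let $S\in\{1,\dots,m\}$ index the trial populations, and let $S=0$ denote an external target population. The covariates are $X=(X_1,\dots,X_d)$, where $d\ge2$ and $X_j$ has $k_j\ge2$ levels. For $U\subseteq[d]=\{1,\dots,d\}$, put $k_U=\prod_{j\in U}k_j$. There are $N=k_{[d]}$ cells. Write $f_s(x)=\Pr(X=x\mid S=s)$, and let $Y^1,Y^0$ be real-valued potential outcomes.

The *table* of trial $s$ for the covariates $J\subsetneq[d]$ lists
$$\phi_s(x_J)=\mathrm E(Y^1-Y^0\mid X_J=x_J,\ S=s)$$
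for all $x_J$. We index it by its nonempty *omitted set* $U=[d]\setminus J$. A *reporting pattern* specifies, for each $U$, the set $\mathcal S_U$ of trials that publish this table. We put $m_U=|\mathcal S_U|$. The sets $\mathcal S_U$ may be empty and may overlap arbitrarily. Reporting is *common* if all trials publish the same tables.

### 2.1 Identification

We work under four conditions.

*A1. Internal validity:* in each trial, consistency, randomization and positivity hold, so that its published contrasts estimate $\phi_s(x_J)$.

For identification, we treat the published quantities as known exactly.

*A2. Exchangeability of conditional effects:* $\mathrm E(Y^1-Y^0\mid X=x,S=s)=\tau(x)$ for $s=0,\dots,m$.

This is the mean version of the exchangeability conditions of Wang et al. (2024).

*A3. Main-effects participation:* there are positive vectors $v_{s,j}\in\mathbb R^{k_j}$ such that $f_s(x)\propto f_0(x)\prod_jv_{s,j}(x_j)$.

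Equivalently, $S$ given $X$ follows a multinomial logistic model without interactions. Matching-adjusted indirect comparison uses the same exponential tilting (Signorovitch et al., 2010).

*A4. Covariate information:* $f_0$ is known and positive, and each trial publishes the marginal distribution of each $X_j$.

No joint distribution is required from any trial.

A quantity is *identified* if it has the same value under all laws that satisfy A1–A4 and agree on $f_0$, the marginals and the tables.

Let $M(v)$ be the matrix with one column for each cell $y$, one row for each published entry $(s,U,x_J)$, and elements
$$I(y_J=x_J)\prod_{j\in U}v_{s,j}(y_j).$$
With $f_0\tau$ denoting the cellwise product, A2 and A3 give
$$\phi_s(x_J)=\frac{\{M(v)(f_0\tau)\}_{s,U,x_J}}{\{M(v)f_0\}_{s,U,x_J}}.\tag{1}$$
Define
$$K(v)=\ker M(v),\qquad h=\min_{v>0}\dim K(v).$$
The minors of $M(v)$ are polynomials, so $\dim K(v)=h$ for Lebesgue-almost every $v$. Under common reporting, let $m^*$ be the least number of trials for which $h=0$.

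**Theorem 1 (Identification without an effect model).** *Suppose that A1–A4 hold.*

*(a) Each $f_s$ is identified, and the identified set for $\tau$ is $\{\tau+T/f_0:T\in K(v)\}$. Hence, if $h=0$, all internal and external subgroup effects are identified for almost every $v$.*

*(b) If $h>0$, then for any fixed $c\neq0$, the functional $\sum_xc(x)\tau(x)$ is identified only for a null set of $v$.*

*(c) If every trial publishes exactly the $d$ one-way tables, then $N-h$ is the dimension of the Zariski closure of the complex $k_1\times\dots\times k_d$ tensors of rank at most $m$. Thus $m^*$ is the generic tensor rank of that format.*

Web Appendix A contains the proof. By part (b), identifying only the external average effect generically takes as many trials as identifying all $N$ cell effects.

Part (c) makes known results available. Two covariates need $\min(k_1,k_2)$ trials. Three covariates with $k$ levels each need $\lceil k^3/(3k-2)\rceil$, except that $k=3$ needs five (Strassen, 1983; Lickteig, 1985). For binary covariates, Theorem 4.1 of Catalisano et al. (2011) states that
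$$N-h=\min\{m(d+1),2^d\},\quad\text{except that }N-h=14\text{ when }(d,m)=(4,3).\tag{2}$$

For any common reporting pattern, let $r$ be the rank of the rows supplied by one trial. The lemma of Blomenhofer and Casarotti (2023), recalled in Web Appendix B, gives
$$N-h=mr\ \text{ if } m\le N/r-r,\qquad h=0\ \text{ if } m\ge N/r+r.\tag{3}$$

Investigators may be willing to exclude some interactions. A *hierarchical model* is a space $\mathcal H$ of all sums $\sum_{W\in\mathcal W}g_W(x_W)$, where $\mathcal W$ is a given family of subsets of $[d]$. The next result shows that generically only its dimension matters.

**Theorem 2 (Identification in hierarchical models).** *Suppose that A1–A4 hold and that $\tau$ is known to lie in a hierarchical model of dimension $D$. For almost every $(f_0,v)$, its identified set has dimension $\max\{0,\,D-(N-h)\}$.*

The proof appears in Web Appendix B. Combining it with (2), (3) and $N-h\le mr$ gives exact numbers of trials.

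**Corollary 1.** *Under common reporting, the least number of trials that identifies such a model for almost every $(f_0,v)$ is $\lceil D/r\rceil$ whenever $\lceil D/r\rceil\le N/r-r$. For the $d$ one-way tables of binary covariates, it is always $\lceil D/(d+1)\rceil$, except that $d=4$, $D=15$ needs four trials.*

For ten binary covariates, six trials identify the 56 parameters of the model with all pairwise interactions. The unrestricted model needs 94 trials.

The qualification on $f_0$ cannot be dropped. Suppose that these ten covariates, coded 0 or 1, are independent under $f_0$. They are then independent in each of the six trials, with mean vectors $\mu_1,\dots,\mu_6$. The symmetric matrices $H$ that annihilate every $\mu_s-\mu_1$ form a space of dimension at least 15, so some nonzero $H$ among them has zero diagonal. The interaction $(x-\mu_s)^\top H(x-\mu_s)$ does not depend on $s$ and contributes zero to every one-way table.

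### 2.2 Estimation

With estimated inputs, one can rake $\widehat f_0$ to each trial's marginals and solve (1) for $\tau$ by least squares, within $\mathcal H$ if a model is used. When $\tau$ is identified, the system has full column rank, and its solution is a smooth function of the inputs near the truth. For fixed $m$ and $k_j$, joint root-$n$ asymptotic normality of the inputs therefore passes to all subgroup effects by the delta method. This step is standard. The substantive question is when the rank condition holds.

### 2.3 Asymptotic theory

We now fix $d$ and let the numbers of levels grow, at arbitrary relative rates. Set
$$p_U=m_U/k_U.$$
This is the number of published entries of type $U$ divided by $N$. Counting equations would suggest an unidentified fraction of $1-\sum_Up_U$. The correct expression is Shearer's polynomial
$$Z(p)=\sum_{\mathcal M}(-1)^{|\mathcal M|}\prod_{U\in\mathcal M}p_U,$$
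where $\mathcal M$ ranges over families of pairwise disjoint nonempty subsets of $[d]$, including the empty family.

Let $\lambda(p)$ be the smallest positive root of $z\mapsto Z(zp)$, or infinity if there is none. Put
$$\zeta(p)=\begin{cases}Z(p),&\lambda(p)>1,\\0,&\lambda(p)\le1.\end{cases}$$

**Theorem 3 (Sharp threshold for arbitrary reporting patterns).**

*(a) For all numbers of levels and all reporting patterns, $h\ge N\zeta(p)$. In particular, if $\lambda(p)>1$, the unrestricted $\tau$ is not identified for any $v$.*

*Moreover, for each $\varepsilon\in(0,1)$ there is $k^*=k^*(d,\varepsilon)$ such that, whenever $\min_jk_j\ge k^*$, every reporting pattern satisfies:*

*(b) $h\le N\{\zeta(p)+\varepsilon\}$;*

*(c) $h=0$ if $\lambda(p)\le1-\varepsilon$.*

Part (a) is the bound of Sattath et al. (2016) applied to tables. Parts (b) and (c) are our main contribution. All three are proved in Web Appendix C.

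To first order, only the number of tables of each type matters, and it is irrelevant which trials publish them. The corrections to equation counting arise from tables with disjoint omitted sets, that is, from pairs of tables that between them involve every covariate.

**Corollary 2 (Number of trials).** *Suppose that every trial publishes the tables whose omitted sets lie in a fixed nonempty family $\mathcal U$. Let $m_0$ be the smallest positive root of*
$$z\longmapsto\sum_{\mathcal M\subseteq\mathcal U}\ \prod_{U\in\mathcal M}(-z/k_U),$$
*where the members of $\mathcal M$ are pairwise disjoint. Then $m^*\ge m_0$, and $m^*/m_0\to1$ as $\min_jk_j\to\infty$.*

*In particular, suppose that all $k_j=k$ and all $t$-way tables are published, where $1\le t<d$. Put $u=d-t$. Then $m^*\sim c_{d,t}\,k^{u}$, where $c_{d,t}$ is the smallest positive root of*
$$\sum_{i=0}^{\lfloor d/u\rfloor}\frac{d!}{i!\,(u!)^i\,(d-iu)!}\,(-c)^i .$$
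*This constant equals the counting value $\binom dt^{-1}$ if $2t<d$, and strictly exceeds it if $2t\ge d$.*

Web Appendix D gives the derivation. When $2t<d$, the formula for $t$-way tables also follows from (3). When $2t\ge d$, the error term $r$ in (3) is at least of the same order as $N/r$. Some values follow.

| $(d,t)$ | Polynomial | $c_{d,t}$ | Counting value |
|---|---|---|---|
| $(3,1)$ | $1-3c$ | 0.333 | 0.333 |
| $(4,2)$ | $1-6c+3c^2$ | 0.184 | 0.167 |
| $(5,3)$ | $1-10c+15c^2$ | 0.123 | 0.100 |
| $(6,4)$ | $1-15c+45c^2-15c^3$ | 0.090 | 0.067 |

## 3 Recovering subgroup treatment effects for an external target population

Identification relies on differences in case mix, which are often small. We next examine what this costs when the goal is an external subgroup effect
$$\psi(x_W)=\mathrm E(Y^1-Y^0\mid X_W=x_W,\ S=0).$$
The choice $W=\emptyset$ gives the external average effect.

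Fix $f_0$, a reporting pattern, and $v$ with $K(v)=\{0\}$. Scale each $v_{s,j}$ so that its entries average to one. Move the trial populations toward the target by setting
$$v^\delta_{s,j}=\mathbf 1+\delta(v_{s,j}-\mathbf 1),\qquad0<\delta\le1.$$
For these populations, let $\Gamma_\delta(x_W)$ be the smallest sum of absolute weights in a linear combination of published entries that equals $\psi(x_W)$ for every $\tau$. When the covariate distributions are known, the corresponding estimator has standard error at most $\Gamma_\delta(x_W)$ times the largest published standard error, whatever the correlations between entries.

**Theorem 4 (Stability for similar populations).** *We have $K(v^\delta)=\{0\}$ for all $\delta\in(0,1]$. If each table involves at most $t$ covariates, there are positive constants $C_1,C_2$, not depending on $\delta$, such that*
$$C_1\,\delta^{-\max(|W|-t,\,0)}\le\Gamma_\delta(x_W)\le C_2\,\delta^{-|W|}.$$

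See Web Appendix E for the proof. With one-way tables, the weights for an individual cell effect grow at least as fast as $\delta^{-(d-1)}$. The weights for the external average effect stay bounded, although identifying it generically takes just as many trials.

## 4 Application

Wang et al. (2024) analyze three trials of paliperidone for schizophrenia. They display effects by gender (two levels), age (three levels) and baseline symptom score (three levels). There are 18 cells, and each population supplies six independent equations. Three trials are therefore necessary, and they are also generically sufficient. Write $a_s\in\mathbb R^2$ and $b_s,c_s\in\mathbb R^3$ for the vectors $v_{s,1},v_{s,2},v_{s,3}$.

**Proposition 1.** *Under A1–A4, the nine one-way tables of three trials identify all $2\times3\times3$ cell effects if and only if $a_1,a_2,a_3$ are pairwise non-proportional and both $(b_1,b_2,b_3)$ and $(c_1,c_2,c_3)$ are bases of $\mathbb R^3$.*

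Web Appendix F proves this by an explicit inversion.

The proposition concerns the design, and we have not reanalyzed the trial data. Wang et al. also adjust for race, whereas A2 and A3 would here have to hold without it. The baseline symptom distributions are also similar across the three trials, so we would expect individual cell effects to be poorly determined.

## 5 Discussion

Variation in case mix allows marginal subgroup tables to identify interactions that no trial has reported. We have found how many trials this takes. The answer is exact for hierarchical models with one-way tables of binary covariates, and asymptotically sharp for arbitrary tables with many levels.

The results have limits. They depend on A2 and A3, and on knowing one joint covariate distribution. Generic identification does not guarantee useful precision, and the constants in Theorem 4 can be large. Our proof of Theorem 3 does not give an explicit $k^*$. An exact formula for all numbers of levels would, by Theorem 1(c), include a formula for the generic rank of every tensor format. We do not provide one.

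## References

Blomenhofer, A. T. and Casarotti, A. (2023). Nondefectivity of invariant secant varieties. arXiv:2312.12335.

Cartier, P. and Foata, D. (1969). *Problèmes combinatoires de commutation et réarrangements.* Lecture Notes in Mathematics 85. Springer.

Catalisano, M. V., Geramita, A. V., and Gimigliano, A. (2011). Secant varieties of $\mathbb P^1\times\dots\times\mathbb P^1$ ($n$-times) are not defective for $n\ge5$. *Journal of Algebraic Geometry*, 20:295–327.

Charlesworth, I. and Collins, B. (2021). Matrix models for $\varepsilon$-free independence. *Archiv der Mathematik*, 116:585–600.

Dahabreh, I. J., Robertson, S. E., Petito, L. C., Hernán, M. A., and Steingrimsson, J. A. (2023). Efficient and robust methods for causally interpretable meta-analysis. *Biometrics*, 79:1057–1072.

Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 69–87. Gordon and Breach.

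He, K., Li, Q., Sun, X., and Zhang, J. (2019). Quantum Lovász local lemma: Shearer's bound is tight. *Proceedings of STOC 2019*. arXiv:1804.07055.

Lickteig, T. (1985). Typical tensorial rank. *Linear Algebra and its Applications*, 69:95–120.

Morampudi, S. C. and Laumann, C. R. (2019). Many-body systems with random spatially local interactions. *Physical Review B*, 100:245152.

Phillippo, D. M., et al. (2020). Multilevel network meta-regression for population-adjusted treatment comparisons. *Journal of the Royal Statistical Society, Series A*, 183:1189–1210.

Sattath, O., Morampudi, S. C., Laumann, C. R., and Moessner, R. (2016). When a local Hamiltonian must be frustration-free. *Proceedings of the National Academy of Sciences*, 113:6433–6437.

Shearer, J. B. (1985). On a problem of Spencer. *Combinatorica*, 5:241–245.

Shi, Q., van Amsterdam, W., la Bastide-van Gemert, S., Feenstra, T., and Dahabreh, I. J. (2026). Causally-interpretable meta-analysis using aggregate data. arXiv:2605.27272.

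Signorovitch, J. E., et al. (2010). Comparative effectiveness without head-to-head trials. *PharmacoEconomics*, 28:935–945.

Strassen, V. (1983). Rank and optimal computation of generic tensors. *Linear Algebra and its Applications*, 52/53:645–685.

Wang, G., Levis, A. W., Steingrimsson, J. A., and Dahabreh, I. J. (2024). Efficient estimation of subgroup treatment effects using multi-source data. arXiv:2402.02684.

---

# Supplementary material

We identify functions on the cells with $\bigotimes_j\mathbb R^{k_j}$ and write $v_{s,U}=\bigotimes_{j\in U}v_{s,j}$. With tensor factors placed in their natural positions, the row space of $M(v)$ is
$$L(v)=\sum_U\sum_{s\in\mathcal S_U}\mathbb R^{k_J}\otimes v_{s,U},\qquad J=[d]\setminus U.$$
Its orthogonal complement $K(v)$ consists of the arrays whose contraction with $v_{s,U}$ vanishes for every $U$ and every $s\in\mathcal S_U$. If $g=\bigotimes_jg_j$ with each $g_j$ invertible, and $gv$ denotes the collection $(g_jv_{s,j})$, then
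$$L(gv)=gL(v).\tag{S1}$$
The minors of $M(v)$ of order greater than $N-h$ vanish for positive $v$, and hence identically. Therefore $\dim K(v)\ge h$ for all real or complex $v$, with equality almost everywhere.

## Web Appendix A: Proof of Theorem 1

**(a)** Suppose that $f$ and $f'$ both have the form in A3 and have the same one-way marginals. Then $\log(f/f')$ is a sum of functions of single coordinates, so $\sum_x(f-f')\log(f/f')=0$. Every term is nonnegative, which forces $f=f'$. Thus $f_s$ is identified, and each $v_{s,j}$ is identified up to a scalar that affects neither (1) nor $K(v)$.

By (1), $\tau'$ gives the same tables as $\tau$ exactly when $f_0(\tau'-\tau)\in K(v)$. Every such $\tau'$ is attained, because adding $(\tau'-\tau)(X)$ to $Y^1$ preserves A1–A4.

**(b)** We use an invariance argument like the one in Blomenhofer and Casarotti (2023). By (a), the functional is identified exactly when $c/f_0\in L(v)$. Let $E$ be the subspace of vectors that belong to $L(v)$ for almost every real $v$.

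Suppose that $y\in L(v)$ on a set of positive measure. Append $y$ to $M(v)$ as a row. All minors of order $N-h+1$ vanish on that set, and hence identically. It follows that $y\in E$.

By (S1), $E$ is invariant under every $\bigotimes_jg_j$ with invertible factors. These operators span all $N\times N$ matrices, so $E$ is $\{0\}$ or $\mathbb R^N$. The second case implies $h=0$. Thus $E=\{0\}$ when $h>0$, which proves (b).

**(c)** For one-way tables, $L(v)$ is the image of the derivative of the polynomial map $v\mapsto\sum_{s=1}^m\bigotimes_jv_{s,j}$. The generic rank of this derivative equals the dimension of the closure of the map's complex image (Terracini's lemma). That image is the set of tensors of rank at most $m$. ∎

## Web Appendix B: Proof of Theorem 2 and derivation of (3)

Let the columns of the $N\times D$ matrix $H$ form a basis of $\mathcal H$. By Theorem 1(a), the identified set has dimension
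$$D-\operatorname{rank}\{M(v)\operatorname{diag}(f_0)H\}.$$
The rank is at most $n=\min(D,N-h)$. We show that it generically equals $n$.

Define two matroids on the cells. For a set $A$ of cells, let $\rho_1(A)$ be the generic rank of the corresponding columns of $M(v)$, and let $\rho_2(A)$ be the rank of the corresponding rows of $H$. Their total ranks are $N-h$ and $D$.

The group $\prod_j\mathbb Z/k_j\mathbb Z$ acts transitively on the cells by cyclic shifts of the levels. It preserves $\rho_2$ because it preserves $\mathcal H$. It preserves $\rho_1$ because shifting the columns of $M(v)$ amounts to permuting its rows and the coordinates of $v$.

Let $B$ be a basis of matroid $i$, and let $y$ be a uniformly random shift. Every $B+y$ is a basis, so
$$\rho_i(A)\ge\mathrm E\,|A\cap(B+y)|=|A|\,|B|/N\ge n|A|/N.$$
Hence $\rho_1(A)+\rho_2(A^c)\ge n$ for every $A$. The matroid intersection theorem (Edmonds, 1970) states that the largest common independent set has size $\min_A\{\rho_1(A)+\rho_2(A^c)\}$. There is therefore a common independent set $B_0$ of size $n$.

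For almost every $v$, choose sets $R$ and $C$ of $n$ indices each with $\det M(v)_{R,B_0}\det H_{B_0,C}\ne0$. By the Cauchy–Binet formula, the $(R,C)$ minor of $M(v)\operatorname{diag}(f_0)H$ is
$$\sum_{|B|=n}\det M(v)_{R,B}\,\det H_{B,C}\prod_{x\in B}f_0(x).$$
This homogeneous polynomial in $f_0$ has a nonzero coefficient at $B_0$. It is therefore nonzero almost everywhere on the simplex. ∎

**Derivation of (3).** Under common reporting, the $r$-dimensional row space of one trial depends equivariantly on its vectors, by (S1). The space $\bigotimes_j\mathbb C^{k_j}$ is an irreducible module for $\prod_j\mathrm{GL}(k_j)$. Let $a_m$ be the generic dimension of the intersection of one trial's row space with the sum of $m$ others. In this setting, Lemma 3.2 of Blomenhofer and Casarotti (2023) states that if $a_{m+1}=a_m\ne0$, then $m$ generic row spaces span the whole space.

Let $m_1$ be the least $m$ with $a_m>0$. The sum of $m_1$ generic row spaces is direct, so $m_1\le N/r$. The nondecreasing sequence $a_{m_1},\dots,a_{m_1+r}$ lies in $\{1,\dots,r\}$ and so has two equal consecutive terms. Thus $N/r\le m^*\le m_1+r-1$. Both statements in (3) follow.

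## Web Appendix C: Proof of Theorem 3

The idea for the upper bound is to construct random operators that fix $K$ pointwise. The squared Frobenius norm of any such operator is at least $h$. We show that these operators are asymptotically orthogonal, combine them by inverse-variance weighting, and obtain $\zeta(p)$. A separate argument then passes from a small kernel to a zero kernel.

### C.1 A series for $\zeta$

A *word* is a finite sequence $w=(U_1,\dots,U_\ell)$ of nonempty subsets of $[d]$, where $\ell=0$ is allowed. Write $|w|=\ell$ and $p^w=\prod_ip_{U_i}$.

Two words are equivalent, written $w\sim w'$, if one is obtained from the other by repeatedly swapping adjacent disjoint letters. Equivalently, there is a permutation $\sigma$ such that
$$U'_{\sigma(i)}=U_i\ \text{ for all } i,\qquad \sigma(i)<\sigma(i')\ \text{ whenever } i<i'\text{ and }U_i\cap U_{i'}\ne\emptyset.\tag{S2}$$
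Such a $\sigma$ is unique, because equal letters intersect.

The identity of Cartier and Foata (1969) states that, as formal power series,
$$F_p(z):=\sum_{[w]}p^wz^{|w|}=\frac1{Z(zp)},$$
where the sum is over equivalence classes. The coefficients are nonnegative, so Pringsheim's theorem shows that the radius of convergence is $\lambda(p)$. If this radius is finite, $F_p(z)\to\infty$ as $z\uparrow\lambda(p)$, and so $F_p(z)=\infty$ for $z\ge\lambda(p)$. With the convention $1/\infty=0$, we obtain
$$\zeta(p)=1/F_p(1).\tag{S3}$$

### C.2 Proof of part (a)

We include the argument of Shearer (1985) and Sattath et al. (2016) for completeness. We may assume that $\lambda(p)>1$. Fix $v$.

For a family $\mathcal F$ of omitted sets, let $K_{\mathcal F}$ be the kernel obtained by using only those tables, and put $R_{\mathcal F}=\dim K_{\mathcal F}/N$. Let $Z_{\mathcal F}$ be $Z(p)$ with the coordinates outside $\mathcal F$ set to zero. Setting coordinates to zero can only decrease $F_p(1)$, so $Z_{\mathcal F}>0$ by (S3).

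Take $U\in\mathcal F$. Put $\mathcal F'=\mathcal F\setminus\{U\}$, and let $\mathcal F''$ consist of the members of $\mathcal F$ disjoint from $U$. The contractions that define $K_{\mathcal F''}$ do not involve the coordinates in $U$. Hence
$$K_{\mathcal F''}=\mathbb R^{k_U}\otimes K''\quad\text{with}\quad\dim K''=NR_{\mathcal F''}/k_U.$$
Each of the $m_U$ contractions with $v_{s,U}$ maps $K_{\mathcal F'}\subseteq K_{\mathcal F''}$ into $K''$. Their common kernel in $K_{\mathcal F'}$ is $K_{\mathcal F}$. Consequently,
$$R_{\mathcal F}\ge R_{\mathcal F'}-p_UR_{\mathcal F''},\qquad\text{while}\qquad Z_{\mathcal F}=Z_{\mathcal F'}-p_UZ_{\mathcal F''}.$$

We show by induction on $|\mathcal F|$ that $\theta_{\mathcal F}=R_{\mathcal F}/Z_{\mathcal F}$ is nondecreasing under inclusion. The induction hypothesis gives $\theta_{\mathcal F''}\le\theta_{\mathcal F'}$. The last display then gives $R_{\mathcal F}\ge\theta_{\mathcal F'}Z_{\mathcal F}$ for every choice of $U$, as required. Since $\theta_\emptyset=1$, we conclude that $\dim K(v)\ge NZ(p)$. ∎

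### C.3 Asymptotically orthogonal operators

Consider any sequence of formats and reporting patterns with $\min_jk_j\to\infty$ and $p\to\pi$, where $\pi$ is finite. Discard the tables with $\pi_U=0$, which can only increase $h$. For the remaining tables, $m_U\sim\pi_Uk_U\to\infty$. Words below use only the remaining sets as letters.

Let $\xi_{s,j}\in\mathbb C^{k_j}$ be independent standard complex Gaussian vectors, and define
$$G_{s,j}=\xi_{s,j}\xi_{s,j}^*-\mathrm{Id}.$$
The Gaussian fourth-moment formula shows that the entries of each such matrix $G$ satisfy
$$\mathrm E\,G_{ab}=0,\qquad\mathrm E\big(\overline{G_{ab}}\,G_{a'b'}\big)=I(a=a',\,b=b').\tag{S4}$$

For $C\subseteq[d]$, let $G_{s,C}$ act as $G_{s,j}$ on each factor $j\in C$ and as the identity on the other factors. For $s\in\mathcal S_U$, put
$$B_{s,U}=\mathrm{Id}-\xi_{s,U}\xi_{s,U}^*\otimes\mathrm{Id}=-\sum_{\emptyset\ne C\subseteq U}G_{s,C}.\tag{S5}$$
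Every $B_{s,U}$ fixes pointwise the complex kernel $K(\bar\xi)$, whose dimension is at least $h$.

For $w=(U_1,\dots,U_\ell)$, let $\Sigma_w$ be the set of tuples of *distinct* trials $(s_1,\dots,s_\ell)$ with $s_i\in\mathcal S_{U_i}$. For fixed $w$, we have $|\Sigma_w|\sim\prod_im_{U_i}$. Define the operator-valued U-statistic
$$Q_w=\frac1{|\Sigma_w|}\sum_{(s_i)\in\Sigma_w}B_{s_1,U_1}\cdots B_{s_\ell,U_\ell},$$
with $Q_w=\mathrm{Id}$ for the empty word. Each $Q_w$ also fixes $K(\bar\xi)$ pointwise. Write
$$\langle Q,Q'\rangle=N^{-1}\,\mathrm E\operatorname{tr}(Q^*Q').$$

The next lemma is a version, for product vectors with shared factors, of the mixed classical and free independence known for random matrices on overlapping tensor factors (Morampudi and Laumann, 2019; Charlesworth and Collins, 2021). We prove it directly.

**Lemma S1.** *For fixed words $w$ and $w'$, we have $\langle Q_w,Q_{w'}\rangle\to I(w\sim w')/\pi^w$.*

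*Proof.* We first compute on one tensor factor of dimension $k$. Let $G_1,\dots,G_n$ be independent and satisfy (S4), and let $\rho$ be a permutation of $\{1,\dots,n\}$. We claim that
$$k^{-1}\mathrm E\operatorname{tr}\{(G_1\cdots G_n)^*G_{\rho(1)}\cdots G_{\rho(n)}\}\ \begin{cases}=k^n,&\rho=\mathrm{id},\\ \in[0,k^{n-1}],&\rho\ne\mathrm{id}.\end{cases}\tag{S6}$$
By (S4), the expected trace counts pairs of index sequences $(a_0,\dots,a_n)$ and $(b_0,\dots,b_n)$ that satisfy
$$a_0=b_0,\qquad a_n=b_n,\qquad(b_{i-1},b_i)=(a_{\rho(i)-1},a_{\rho(i)})\ \text{ for all }i.$$
The sequence $a$ determines $b$. If $\rho=\mathrm{id}$, all $k^{n+1}$ sequences $a$ qualify. Otherwise, let $i$ be the first index with $\rho(i)\ne i$. Then $a_{i-1}=b_{i-1}=a_{\rho(i)-1}$, which equates two different coordinates of $a$. At most $k^n$ sequences qualify. This proves (S6).

Now expand $\langle Q_w,Q_{w'}\rangle$ using (S5). Apart from the factor $(-1)^{\ell+\ell'}/(|\Sigma_w||\Sigma_{w'}|)$, the terms are
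$$\big\langle G_{s_1,C_1}\cdots G_{s_\ell,C_\ell},\ G_{s'_1,C'_1}\cdots G_{s'_{\ell'},C'_{\ell'}}\big\rangle,$$
with $\emptyset\ne C_i\subseteq U_i$ and $\emptyset\ne C'_i\subseteq U'_i$.

Each $G_{s,j}$ occurs at most once on each side, because the trials in a tuple are distinct. By independence and centering, a term vanishes unless the same matrices occur on both sides. This requires $\ell=\ell'$ and a permutation $\sigma$ with
$$s'_{\sigma(i)}=s_i,\qquad C'_{\sigma(i)}=C_i\subseteq U_i\cap U'_{\sigma(i)}.$$

Such a term factorizes over $j$. By (S6), it equals $\prod_ik_{C_i}$ if $\sigma$ is increasing on $\{i:j\in C_i\}$ for every $j$. Otherwise, it lies between zero and $\prod_ik_{C_i}/\min_jk_j$.

Fix $\sigma$ and $(C_i)$, for which there are boundedly many choices. The number of compatible pairs of tuples is at most $\prod_i\min(m_{U_i},m_{U'_{\sigma(i)}})$. Their total contribution is therefore at most
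$$\{1+o(1)\}\prod_{i=1}^\ell\frac{k_{C_i}}{\max(m_{U_i},\,m_{U'_{\sigma(i)}})},$$
with an additional factor $1/\min_jk_j$ if the order condition fails.

Every factor in this product is bounded, since $m_U\sim\pi_Uk_U$ with $\pi_U>0$. The $i$th factor tends to zero if $C_i$ is a proper subset of $U_i$ or of $U'_{\sigma(i)}$. A contribution can thus survive only if $C_i=U_i=U'_{\sigma(i)}$ for all $i$ and the order condition holds. These requirements on $\sigma$ are exactly (S2).

If $w\not\sim w'$, nothing survives. If $w\sim w'$, exactly one $\sigma$ survives, and it has $|\Sigma_w|=|\Sigma_{w'}|$ compatible pairs of tuples. Its contribution is $\prod_ik_{U_i}/|\Sigma_w|$, which tends to $1/\pi^w$. ∎

### C.4 Proof of part (b)

Continue with the sequence in C.3. Let $\mathcal R$ be a finite nonempty set of pairwise inequivalent words, and put
$$Q=\frac{\sum_{w\in\mathcal R}\pi^wQ_w}{\sum_{w\in\mathcal R}\pi^w}.$$
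The operator $Q$ fixes $K(\bar\xi)$ pointwise. Extending an orthonormal basis of that space shows that $\operatorname{tr}(Q^*Q)\ge h$. By Lemma S1,
$$\limsup\frac hN\le\lim\langle Q,Q\rangle=\Big(\sum_{w\in\mathcal R}\pi^w\Big)^{-1}.$$
Let $\mathcal R$ increase to a full set of representatives. Then (S3) gives
$$\limsup h/N\le\zeta(\pi).\tag{S7}$$

Suppose that (b) fails. There is then a sequence with $\min_jk_j\to\infty$ and $h/N>\zeta(p)+\varepsilon$. Every $p_U$ in this sequence is less than one. Indeed, if $m_U\ge k_U$, we can choose the $v_{s,U}$ to include all coordinate vectors of $\mathbb R^{k_U}$, which gives $h=0$. We may therefore pass to a subsequence with $p\to\pi$.

If $\zeta(\pi)>0$, then $Z(z\pi)>0$ on $[0,1]$. This property persists near $\pi$, so $\zeta(p)\to\zeta(\pi)$. In all cases, $\liminf\zeta(p)\ge\zeta(\pi)$. This contradicts (S7). ∎

### C.5 Proof of part (c)

We show that a nonzero kernel forces a large kernel in a slightly larger format.

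**Lemma S2.** *Fix a reporting pattern, and let $k'_j\ge k_j$ for all $j$. Let $h$ and $h'$ be the generic kernel dimensions in the two formats. If $h\ge1$, then $h'\ge\prod_j(k'_j-k_j+1)$.*

*Proof.* Order the cells lexicographically. The *leading cell* of a nonzero array is the last cell in its support. A cell $x$ is the leading cell of some element of $K(v)$ exactly when column $x$ of $M(v)$ lies in the span of the earlier columns. Outside a null set of $v$, every initial set of columns has its generic rank. Since $h\ge1$, there is therefore one cell $x^*$ that leads some element of $K(v)$ for almost every $v$.

For each $y\in\prod_j\{0,\dots,k'_j-k_j\}$, consider the box $\prod_j\{y_j+1,\dots,y_j+k_j\}$ in the larger format. Restricting the vectors $v'_{s,j}$ to the sides of this box gives a parameter $v^{(y)}$ for the smaller format. For almost every $v'$, all of the finitely many $v^{(y)}$ avoid the exceptional null set.

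For each $y$, take an element of $K(v^{(y)})$ with leading cell $x^*$, place it in the box, and extend it by zero. Its contractions with the $v'_{s,U}$ vanish, so it belongs to $K(v')$. Its leading cell is $x^*+y$. Arrays with distinct leading cells are linearly independent, which proves the bound. ∎

Suppose now that $\lambda(p)\le1-\varepsilon$. Define $\eta>0$ by $(1+\eta)^{-d}=1-\varepsilon$, and put $k'_j=k_j+\lfloor\eta k_j\rfloor$. Keep the same reporting pattern, and use primes for quantities in the larger format.

We have $p'_U\ge(1-\varepsilon)p_U$ for all $U$. Thus $F_{p'}(1)\ge F_p(1-\varepsilon)=\infty$, and $\zeta(p')=0$. Part (b), applied with tolerance $\{\eta/(1+\eta)\}^d$, gives
$$h'/N'\le\{\eta/(1+\eta)\}^d$$
once $\min_jk_j$ exceeds a constant depending only on $d$ and $\varepsilon$.

If $h\ge1$, Lemma S2 instead gives $h'>\eta^dN\ge\{\eta/(1+\eta)\}^dN'$. Hence $h=0$. ∎

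## Web Appendix D: Proof of Corollary 2

Let $q_U=1/k_U$ for $U\in\mathcal U$, and let $q_U=0$ otherwise. Then $m_0=\lambda(q)$ is the radius of convergence of $F_q$. Words that repeat one letter show that $m_0\le\min_{U\in\mathcal U}k_U<\infty$. Counting all words without identifying equivalent ones shows that $m_0\ge(\sum_Uq_U)^{-1}\to\infty$.

With $m$ trials, $\lambda(p)=m_0/m$. Theorem 3(a) gives $m^*\ge m_0$. Theorem 3(c) gives $m^*\le\lceil m_0/(1-\varepsilon)\rceil$ when $\min_jk_j$ is large. Hence $m^*/m_0\to1$.

For $t$-way tables, the number of families of $i$ disjoint $u$-subsets of $[d]$ is $d!/\{i!\,(u!)^i(d-iu)!\}$. This gives the stated polynomial. Put $n=\binom dt$. If $2t<d$, no two omitted sets are disjoint, and the polynomial is $1-nc$.

If $2t\ge d$, fix disjoint omitted sets $U$ and $U'$. By repeated swaps, every word is equivalent to one in which $U'$ is never immediately followed by $U$. Splitting such words into consecutive pairs shows that there are at most $n(n^2-1)^{\lfloor\ell/2\rfloor}$ classes of length $\ell$. The constant $c_{d,t}$ is the radius of convergence of the series that counts these classes. Therefore $c_{d,t}\ge(n^2-1)^{-1/2}>1/n$. ∎

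## Web Appendix E: Proof of Theorem 4

Let $\Pi_j$ be the orthogonal projection of $\mathbb R^{k_j}$ onto the constants. Put $g_j=\Pi_j+\delta(\mathrm{Id}-\Pi_j)$ and $g=\bigotimes_jg_j$. Then
$$g_jv_{s,j}=v^\delta_{s,j},\qquad g_j\mathbf 1=\mathbf 1,\qquad\|g_j\|\le1,\qquad\|g_j^{-1}\|\le\delta^{-1}.$$
By (S1), $L(v^\delta)=gL(v)=\mathbb R^N$, so $K(v^\delta)=\{0\}$. The denominators in (1) are bounded above and away from zero, uniformly in $\delta$.

Let $c(y)=I(y_W=x_W)$, so that $\psi(x_W)=c^\top(f_0\tau)/c^\top f_0$.

*Upper bound.* The tensor factors of $c$ outside $W$ equal $\mathbf 1$, so $\|g^{-1}c\|=O(\delta^{-|W|})$. A fixed right inverse of $M(v)^\top$ gives a representation
$$g^{-1}c=\sum_U\sum_{s\in\mathcal S_U}\alpha_{s,U}\otimes v_{s,U},\qquad\|\alpha_{s,U}\|=O(\delta^{-|W|}).$$
Applying $g$ expresses $c$ as a combination of the rows of $M(v^\delta)$, with coefficients of the same order. Take the inner product with $f_0\tau$ and use (1).

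*Lower bound.* Let $T=\bigotimes_jT_j$, where $T_j(y_j)=I(y_j=x_j)-1/k_j$ for $j\in W$ and $T_j=\mathbf 1$ otherwise. Take $\tau=T/f_0$. Then $\psi(x_W)$ is a nonzero constant that does not depend on $\delta$.

For $j\in W$, we have $T_j^\top v^\delta_{s,j}=\delta\,T_j^\top v_{s,j}$. Every published table omits at least $\max(|W|-t,0)$ members of $W$. By (1), all published entries are $O(\delta^{\max(|W|-t,0)})$. Any linear combination of them that equals $\psi(x_W)$ must therefore have the stated total absolute weight. ∎

## Web Appendix F: Proof of Proposition 1

Suppose first that the $b_s$ and the $c_s$ form bases. For $T=f_0\tau$, define nine vectors $\gamma_{su}\in\mathbb R^2$ by
$$\gamma_{su}(x_1)=\sum_{x_2,x_3}T(x_1,x_2,x_3)\,b_s(x_2)\,c_u(x_3),\qquad s,u\in\{1,2,3\}.$$
The map $T\mapsto(\gamma_{su})$ is invertible. By (1), the tables are equivalent to the following information:

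- The gender table of trial $s$ gives $\gamma_{ss}$.
- The symptom table of trial $s$ gives $a_s^\top\gamma_{su}$ for all $u$.
- The age table of trial $u$ gives $a_u^\top\gamma_{su}$ for all $s$.

For $s\ne u$, the vector $\gamma_{su}$ thus solves a $2\times2$ system with rows $a_s^\top$ and $a_u^\top$, and is otherwise unconstrained. All these systems have unique solutions exactly when the $a_s$ are pairwise non-proportional.

If the $b_s$ are dependent, choose $\beta\ne0$ orthogonal to all three. Choose also a nonzero $2\times3$ matrix $H$ satisfying the three linear equations $a_s^\top Hc_s=0$. Then $\beta(x_2)H(x_1,x_3)$ is a nonzero element of $K(v)$, so $\tau$ is not identified. The case of dependent $c_s$ is symmetric. ∎
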